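# Bounds on Error Expectation for Maximal Margin ReLU Networks

Claude

*Autonomous unpublished manuscript*

We extend the span of support vectors to wide two-layer ReLU networks, which choose their own kernel by maximizing the margin, and use it to find their learning curve. The inputs have a density bounded above and below on the unit ball of $\mathbb R^d$, with $d\ge4$ fixed. The labels are given without noise by a fixed, non-degenerate finite network. When the output weights are measured in $L_q$ with $q=1+1/\log^2\ell$, which costs only a factor $1-o(1)$ in margin, we prove that the expected error after $\ell$ examples is $\ell^{-(d+2)/(3d)}$ up to logarithmic factors. For the exact maximal margin network ($q=1$) we prove the same lower bound, and the same upper bound when the classes are separated by a hyperplane through the center of the ball. An error close to $1/\ell$ is attainable, so maximizing the margin loses a power of $\ell$, even for a half-space. The size of the margin does not explain the rate: some networks whose margin is maximal up to logarithmic factors have polynomially larger error.

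## 1 Introduction

Vapnik and Chapelle (2000) bounded the error expectation of support vector machines (SVM) by means of the leave-one-out procedure and the span of support vectors. They concluded that generalization is governed by finer geometry than the margin, and that the kernel should be selected accordingly. Their bounds concern a kernel fixed in advance, as do the sharp radius-margin bounds of Hanneke and Kontorovich (2026).

A maximal margin two-layer network is an SVM whose kernel has been selected by the margin, from an infinite family. It describes training with vanishing weight decay (Wei et al., 2019) and, under convergence assumptions, gradient flow at infinite width (Chizat and Bach, 2020). These works bound its error through its margin. To our knowledge, the exponent of its learning curve was not known even for a half-space.

In this paper we prove three results about such machines.

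1. A span bound on the leave-one-out error holds although the kernel is learned again after each deletion (Theorem 1).
2. In the setting of the abstract, a large margin forces a large error (Theorem 2). This lower bound matches the span bound and gives the exponent $(d+2)/(3d)$ (Theorem 3).
3. The best bound in terms of the order of the margin has the smaller exponent $(d+5)/(3d+9)$ (Theorem 5).

The span bound needs $q>1$. For $q=1$ we obtain the exact exponent only for a half-space through the center. For other targets we show that the error lies between the two rates above (Theorem 4).

The closest earlier results are the following. Paccolat et al. (2021) derived heuristically the exponent $(d-1+\xi)/(3d-3+\xi)$ for fixed kernels with a cusp of order $\xi<2$. Ours is the value of their formula at $\xi=3$, and we borrow their picture of a thin band of support vectors. Rates of order $\ell^{-1/3}$ are known for linear maximal $\ell_1$-margin classifiers with high dimensional Gaussian features (Chinot et al., 2022; Stojanovic et al., 2024). Ardeshir et al. (2023) showed that minimum norm networks are statistically suboptimal for parities. In the other direction, Lyu et al. (2021) showed that maximal margin leaky ReLU networks without biases are linear on symmetric, linearly separable data. Nagarajan and Kolter (2019) gave high dimensional examples in which uniform bounds fail.

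## 2 Maximal Margin Networks for Pattern Recognition

Let $\Omega$ be the unit ball of $\mathbb R^d$ and write $\tilde x=(x,1)$. Each $\theta$ in the unit sphere of $\mathbb R^{d+1}$ defines a *neuron*

$$\sigma_\theta(x)=\max(\theta\cdot\tilde x,0),$$

which is 1-Lipschitz in $x$ and bounded by $\sqrt2$ on $\Omega$. A *network* is a function $f_\mu=\int\sigma_\theta\,d\mu(\theta)$, where $\mu$ is a finite signed measure. Its *norm* is the total variation $\|\mu\|$. It has $k$ neurons if $\mu$ is supported on $k$ points. Its *margin* on the training data $(x_1,y_1),\dots,(x_\ell,y_\ell)$ is $\min_i y_if_\mu(x_i)/\|\mu\|$, and its error is $p_{error}=P(yf_\mu(x)\le0)$.

**The machines.** Let $\rho_1$ be the largest possible margin. A *maximal margin network* is any measurable choice of a maximizer. These include the networks $\sum_j c_j\max(w_j\cdot\tilde x,0)$ of width at least $\ell+1$ that minimize $\sum_j(c_j^2+|w_j|^2)$ subject to $y_if(x_i)\ge1$ (Wei et al., 2019).

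If $\mu$ has a density $a$ with respect to the uniform probability $d\theta$, we write $f_a$ for $f_\mu$. For $q=1+\kappa$ with $0<\kappa\le1$, the *$q$-machine* is the solution of

$$\rho_q=\max_{\|a\|_q\le1}\ \min_i\ y_if_a(x_i).$$

It is unique when the data are separable. We have $\rho_2\le\rho_q\le\rho_1$, and the margin of the $q$-machine is at least $\rho_q$.

The 2-machine is the SVM without threshold for the kernel $\int\sigma_\theta(x)\sigma_\theta(x')\,d\theta$. For $q<2$, Hölder's inequality gives

$$\|a\|_q^2=\min\Big\{\int a^2/\nu\ :\ \nu\ge0,\ \|\nu\|_{q/(2-q)}\le1\Big\}.$$

So the $q$-machine is the SVM whose kernel $\int\sigma_\theta(x)\sigma_\theta(x')\nu(\theta)\,d\theta$ is chosen to maximize the margin, as in Kloft et al. (2011). Taking $q$ logarithmically close to 1 is a familiar device in online learning (Gentile, 2003).

**Dual formulation.** Let $a$ be the density of the $q$-machine. The Kuhn-Tucker conditions give weights $\pi_i\ge0$ with sum 1 such that

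$$\operatorname{sign}(a(\theta))\,|a(\theta)|^{q-1}=\frac1{\rho_q}\sum_i\pi_iy_i\sigma_\theta(x_i).\tag{1}$$

The points with $\pi_i>0$ are the *support vectors*. They satisfy $y_if_a(x_i)=\rho_q$. By (1) and Hölder's inequality, every density $b$ satisfies

$$\sum_i\pi_iy_if_b(x_i)\le\rho_q\|b\|_q.\tag{2}$$

**The learning problem.** The examples are independent and identically distributed. Our rates are proved under the following assumption.

**(H)** *The dimension is $d\ge4$. The density of $x$ on $\Omega$ lies between two positive constants. The label is $y=\operatorname{sign}g(x)$, where $g$ is a network with finitely many neurons that takes both signs in $\Omega$ and does not vanish identically on any open subset of $\Omega$.*

The *half-space problem* is the case where $g$ is a nonzero linear function. After a rotation and a rescaling, $g$ is then the first coordinate.

Under (H), $\ell$ is taken sufficiently large. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $d$, $g$ and the density bounds. The symbols $\lessapprox$ and $\approx$ also hide a fixed power of $\log\ell$. We put

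$$\varepsilon=\ell^{-(d+2)/(3d)}.$$

By the VC bound, the network with the fewest neurons that separates the data has expected error $\lessapprox1/\ell$. This is the rate against which $\varepsilon$ should be compared.

## 3 The leave-one-out procedure

For each $p$, train the $q$-machine without $(x_p,y_p)$ and test it on this example. Let $\mathcal L$ be the number of mistakes. Each of these $\ell$ runs selects its own kernel.

**Lemma 1 (Luntz and Brailovsky, 1969).** *If $p_{error}^{\ell-1}$ denotes the error after training on $\ell-1$ examples, then $E\,p_{error}^{\ell-1}=E\mathcal L/\ell$.*

If $\pi_p=0$, the Kuhn-Tucker conditions still hold after $x_p$ is deleted, and the machine does not change. Hence only support vectors contribute to $\mathcal L$.

## 4 Span of the Support Vectors of a Network

The span of Vapnik and Chapelle measures how well a support vector is reproduced by the others in one feature space. Here the feature space changes with the data, so we ask for linear relations that hold for all neurons at once.

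Suppose the support vectors are $x_1,\dots,x_n$. Their *span of order $k$* is the number $S_k$ defined by

$$S_k^2=\inf_{V}\ \sup_\theta\ \min_{v\in V}\ \sum_{i=1}^n\pi_i\big(\sigma_\theta(x_i)-v_i\big)^2,$$

where $V$ ranges over the subspaces of $\mathbb R^n$ of dimension at most $k$. This is a Kolmogorov width in the metric given by the Lagrange multipliers. For every probability mixture of neuron kernels, the support vectors lie within weighted root mean square distance $S_k$ of a $k$-dimensional subspace of the feature space. The number $S_0\le\sqrt2$ plays the role of the radius.

**Lemma 2.** *Under (H), for every $k\ge1$,*

$$S_k^2\lesssim k^{-3/(d-1)}+\sum_i\pi_i|g(x_i)|.$$

The proof is in the Appendix.

The exponent involves the dimension $d-1$ of the decision boundary. The last term measures how far the support vectors are from this boundary. It will be controlled by (2).

## 5 The Bounds

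The upper bounds for $q>1$ rest on the following lemma.

**Lemma 3.** *For every separable training set in $\Omega$ of size $\ell\ge2$, every $q=1+\kappa\in(1,2]$ and every $k\ge0$,*

$$\mathcal L\le2\log_2\Big(\frac8{\kappa\rho_q}\Big)\Big(10k+\frac{64S_k^2}{\kappa^2\rho_q^2}\Big).$$

The proof is in the Appendix. Together with Lemma 1, it gives a bound that does not need (H).

**Theorem 1.** *For every distribution on $\Omega\times\{-1,1\}$ whose samples are almost surely separable, the $q$-machine with $q=1+\kappa\in(1,2]$ satisfies*

$$E\,p_{error}^{\ell-1}\le E\left[\frac2\ell\log_2\Big(\frac8{\kappa\rho_q}\Big)\min_k\Big(10k+\frac{64S_k^2}{\kappa^2\rho_q^2}\Big)\right],$$

*where $\rho_q$ and $S_k$ are computed on $\ell$ examples.*

The next theorem applies to all networks, however they are trained.

**Theorem 2.** *Under (H), the following holds with probability $1-O(1/\ell)$. Every network with margin $\rho>0$ satisfies*

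$$p_{error}\lessapprox\frac{\rho^{-2d/(d+3)}}{\ell}.\tag{3}$$

*If $\rho\ge\ell^{-3/5}$, then in addition $\rho\lessapprox\varepsilon$, the network has $\gtrapprox\ell\rho$ neurons (possibly infinitely many), and*

$$p_{error}\gtrapprox\rho\,(\rho/\varepsilon)^d.\tag{4}$$

The proof is in the Appendix.

Inequality (3) is a direct consequence of known approximation results. The main part is (4), a lower bound that *increases* with the margin. About $\ell\rho$ training points lie within distance $\rho/2$ of the boundary. A network of margin $\rho$ cannot separate them by its slope across the boundary. It must therefore oscillate along the boundary, and these oscillations cause errors.

The next lemma shows that fitting these points one by one does give a large margin.

**Lemma 4.** *Assume (H) and let $0<\rho\le\varepsilon$. There is a density $b$, depending on the sample, such that $F=g/\rho+f_b$ satisfies $y_iF(x_i)\ge1$ for all $i$, and*

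$$E\|b\|_2^2\lesssim\rho^{-2}\log\ell,\qquad E\,p_{error}(F)\lesssim\rho\,(\rho/\varepsilon)^d.$$

The proof is in the Appendix.

Take $\rho=\varepsilon$. In the half-space problem $g$ has the bounded density $2(d+1)\theta_1$. Hence

$$E\rho_1^{-2}\lessapprox\varepsilon^{-2}\ \text{ under (H)},\qquad E\rho_2^{-2}\lessapprox\varepsilon^{-2}\ \text{ in the half-space problem}.\tag{5}$$

We can now determine the learning curve.

**Theorem 3.** *Assume (H) and one of the following:*

*(a) $1+\log^{-2}\ell\le q\le1+\log^{-1}\ell$;*

*(b) the problem is the half-space problem and $1+\log^{-2}\ell\le q\le2$.*

*Then the $q$-machine satisfies*

$$E\,p_{error}^{\ell}\approx\ell^{-(d+2)/(3d)}.$$

*For $q=1+\log^{-2}\ell$, its margin is $(1-o(1))\rho_1$ with probability tending to 1.*

*Proof.* Put $\bar\rho=\rho_1$ in case (a) and $\bar\rho=\rho_2$ in case (b). By (5) and Markov's inequality,

$$P(\bar\rho<1/\ell)\lessapprox(\varepsilon\ell)^{-2}\le1/\ell.$$

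We claim that when $\bar\rho\ge1/\ell$,

$$\rho_q\gtrsim\bar\rho\qquad\text{and}\qquad\sum_i\pi_i|g(x_i)|\lesssim\rho_q.\tag{6}$$

In case (b) this follows from $\rho_q\ge\rho_2$ and from (2) applied to $g$.

In case (a), take any $\mu$ of norm 1 and spread the mass at each $\theta$ uniformly over the spherical cap of radius $\ell^{-2}$ around it. This changes $f_\mu$ by at most $\sqrt2\,\ell^{-2}$ on $\Omega$. The resulting density $b$ has $\|b\|_1\le1$ and $\|b\|_\infty\lesssim\ell^{2d}$, so $\|b\|_q\le\exp(O(\kappa\log\ell))$. Applied to a maximal margin network, this gives

$$\rho_q\ge\rho_1\,(1-\sqrt2/\ell)\exp(-O(\kappa\log\ell)).$$

This proves the first part of (6) and the last assertion of the theorem. Applying the same smoothing to $g$ and using (2) proves the second part of (6).

Now choose $k=\lceil\rho_q^{-2(d-1)/(d+2)}\rceil$. Lemma 2 and (6) give

$$S_k^2/\rho_q^2\lesssim k+1/\rho_q\lesssim k,$$

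where the last step uses $d\ge4$. By Lemma 3, $\mathcal L\lessapprox\bar\rho^{\,-2(d-1)/(d+2)}$ when $\bar\rho\ge1/\ell$. Otherwise we use $\mathcal L\le\ell$. Jensen's inequality and (5) yield

$$E\mathcal L\lessapprox\varepsilon^{-2(d-1)/(d+2)}=\ell\varepsilon.$$

The same argument applies to $\ell+1$ examples with $q$ unchanged, so Lemma 1 gives the upper bound.

By (5) and (6), the margin of the machine is $\gtrapprox\varepsilon$ with probability at least $1/2$. Since $\varepsilon\ge\ell^{-1/2}$, inequality (4) applies and gives the lower bound. ∎

Case (b) shows that, for a half-space, selecting the kernel by the margin gives the same exponent as keeping the uniform mixture of neurons.

### Extension

Lemma 3 becomes empty at $q=1$. For the half-space problem a monotonicity argument replaces it.

**Theorem 4.** *Under (H), every maximal margin network satisfies*

$$\ell^{-(d+2)/(3d)}\lessapprox E\,p_{error}^\ell\lessapprox\ell^{-(d+5)/(3d+9)},$$

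*and has $\gtrapprox\ell^{2(d-1)/(3d)}$ neurons with probability tending to 1. In the half-space problem,*

$$E\,p_{error}^\ell\approx\ell^{-(d+2)/(3d)}.$$

The proof is in the Appendix. The two exponents differ by $2/(d(d+3))$, and both tend to $1/3$ as $d$ grows.

## 6 Comparison of the Span and the Margin

One may ask whether a better margin bound could replace the span in Theorem 3. It could not, because both inequalities of Theorem 2 are attained.

**Theorem 5.** *Assume (H) and let $\ell^{-1/2}\le\rho\le\varepsilon$. With probability tending to 1, there are two networks $F$ and $F'$, both of margin $\gtrapprox\rho$, such that*

$$p_{error}(F)\lessapprox\rho\,(\rho/\varepsilon)^d,\qquad p_{error}(F')\gtrsim\frac{\rho^{-2d/(d+3)}}{\ell}.$$

The proof is in the Appendix.

At $\rho=\varepsilon$, both networks have the maximal margin up to logarithmic factors. Yet the error of $F'$ is $\gtrsim\ell^{-(d+5)/(3d+9)}$, which exceeds the expected error of the machines of Theorem 3 by a power of $\ell$.

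The network $F'$ makes its additional errors far from the boundary, in small regions free of training points. A margin bound has to allow for such networks. The span bound does not, since the Lagrange multipliers put almost no weight there.

## 7 Conclusion

Under (H), the leave-one-out method gives the exact learning exponent of a machine that learns its features, and the margin alone provably does not. The margin is also a poor criterion for selecting the kernel. Its maximization yields an exponent of at most $1/2$, close to $1/3$ for large $d$, on problems where the exponent 1 is attainable.

We have not determined the exponent at $q=1$ for general $g$. The rates concern fixed dimension and noiseless labels, and they describe the optimum rather than the dynamics of training.

## Appendix: proofs

We use three known facts.

**(A) Approximation** (Matoušek, 1996; Siegel, 2025). A network of norm $B$ on $\mathbb R^n$ can be approximated within $\gamma$, uniformly on the unit ball, by a network with $O_n(1+(B/\gamma)^{2n/(n+3)})$ neurons. The cited theorem concerns positive mixtures of the functions $|\theta\cdot\tilde x|$. To obtain this form, split $\mu$ into its positive and negative parts and write $\max(z,0)=(z+|z|)/2$.

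**(B) VC bounds.** In fixed dimension, thresholded networks with $k$ neurons have VC dimension $O(k\log(k+1))$ (Bartlett et al., 2019). In a class of VC dimension $v$, with probability $1-\delta$, every set containing no training point has probability $O((v\log\ell+\log(1/\delta))/\ell)$ (Blumer et al., 1989).

**(C) Smooth functions.** Let $s=(d+3)/2$. A smooth function $u$ supported in the ball of radius 2 agrees on $\Omega$ with some $f_b$ such that $\|b\|_2\lesssim\|u\|_{H^s}$.Indeed, $z\mapsto|z_{d+1}|\,u\big((z_1,\dots,z_d)/z_{d+1}\big)$ is an even function on the sphere with $H^s$ norm $\lesssim\|u\|_{H^s}$. The map from densities to networks multiplies the spherical harmonics of even degree $j$ by a number of size $\asymp(1+j)^{-s}$ (Bach, 2017, Appendix D).

Fix a smooth function $\varphi$ with values in $[0,1]$, equal to 1 for $|x|\le1/4$ and supported in $|x|<1/2$. Suppose the functions $\varphi((x-z_i)/t_i)$, with $z_i\in\Omega$ and $t_i\le1$, have disjoint supports. Then, for any signs, (C) gives on $\Omega$

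$$\sum_i\pm\varphi\big((x-z_i)/t_i\big)=f_b(x)\quad\text{with}\quad\|b\|_2^2\lesssim\sum_it_i^{-3}.\tag{7}$$

To see this, note that each term has squared $H^s$ norm $\lesssim t_i^{d-2s}=t_i^{-3}$. For integer $s$ these squared norms add. For half-integer $s$ we lose at most a factor 2, because at most two terms are nonzero in each difference in the Slobodeckij seminorm.

### Proof of Lemma 2

The function $g$ has finitely many affine pieces on $\Omega$, and none is identically zero. Consider the zero hyperplanes of its non-constant pieces. Every $x\in\Omega$ is within distance $\lesssim|g(x)|$ of one of them. Assign each $x_i$ to such a hyperplane and let $z_i$ be its projection on it. Then

$$\sum_i\pi_i\big(\sigma_\theta(x_i)-\sigma_\theta(z_i)\big)^2\lesssim\sum_i\pi_i|g(x_i)|.$$

It remains to find, for each hyperplane and each $h\le1$, a subspace of dimension $\lesssim h^{1-d}$ that approximates all vectors $(\sigma_\theta(z_i))_i$ with weighted squared error $\lesssim h^3$. The direct sum of these subspaces, with $h\asymp k^{-1/(d-1)}$, then proves the lemma. For bounded $k$ the lemma is trivial. We adapt Dudley's (1974) construction for approximating convex bodies.

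Use orthonormal coordinates on the hyperplane, so that the $z_i$ lie in a bounded subset of $\mathbb R^{d-1}$. Up to a bounded factor, a restricted neuron is $\max(u\cdot\tilde z,0)$ with $u$ on a face of the cube $[-1,1]^d$. Fix the face and put

$$m(u)=\sum_i\pi_i\tilde z_i\,1[u\cdot\tilde z_i>0].$$

For $u$ and $u'$ on the face, let $I$ be the set of indices where their indicators differ. Then

$$(u-u')\cdot(m(u)-m(u'))=\sum_{i\in I}\pi_i|(u-u')\cdot\tilde z_i|.$$

Let $T(u)\in\mathbb R^{d-1}$ be the vector $u+m(u)$, without the coordinate of $u$ that is fixed on the face. Expanding the square gives

$$|T(u)-T(u')|^2\ge|u-u'|^2+2\sum_{i\in I}\pi_i|(u-u')\cdot\tilde z_i|.\tag{8}$$

The range of $T$ is bounded. We can therefore choose $\lesssim h^{1-d}$ representatives such that every $u$ has a representative $u'$ with $|T(u)-T(u')|\le h$. For each representative $u'$, include in the subspace the $d$-dimensional family of vectors $\big((v\cdot\tilde z_i)\,1[u'\cdot\tilde z_i>0]\big)_i$, $v\in\mathbb R^d$.

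The choice $v=u$ reproduces the neuron outside $I$. On $I$ its error is $|u\cdot\tilde z_i|\le|(u-u')\cdot\tilde z_i|$. By (8), these errors are $\lesssim h$ and their weighted sum is at most $h^2/2$. The weighted squared error is thus $\lesssim h^3$. ∎

### Proof of Lemma 3

Write $\rho=\rho_q$, and let $a$ be the density of the $q$-machine. Put $w=1+|a|$, so that $\int w\le2$.

*One mistake.* Suppose $x_p$ is a leave-one-out mistake. Let $a^p$ be the density of least $L_q$ norm such that $y_if_{a^p}(x_i)\ge\rho$ for all $i\ne p$. It is a positive multiple of the leave-one-out machine. Hence $\|a^p\|_q\le1$ and $y_pf_{a^p}(x_p)\le0$.

Choose the point $a-\delta_p$ on the segment from $a$ to $a^p$ at which the output at $x_p$ is zero, and put

$$M_{ip}=y_if_{\delta_p}(x_i)/\rho.$$

Then $\|a-\delta_p\|_q\le1=\|a\|_q$. Also $M_{pp}=1$, and $M_{ip}\le0$ for every other support vector $x_i$.

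The function $|t|^q/q$ has an absolutely continuous derivative, and its second derivative is $\kappa|t|^{q-2}\ge\kappa/(1+|t|)$. Taylor's formula and (1) give

$$0\ge\frac{\|a-\delta_p\|_q^q-\|a\|_q^q}{q}\ge-\sum_i\pi_iM_{ip}+\frac\kappa2\int\frac{\delta_p^2}{w+|\delta_p|}.$$

In other words,

$$\sum_{i\ne p}\pi_i|M_{ip}|+\frac\kappa2\int\frac{\delta_p^2}{w+|\delta_p|}\le\pi_p.\tag{9}$$

*Several mistakes.* Let $J$ be a set of mistakes, with total weight $W=\sum_{p\in J}\pi_p\le1$. Put $Z=(\sum_{p\in J}\delta_p^2)^{1/2}$. Since $|\delta_p|\le Z$, summing (9) gives $\int Z^2/(w+Z)\le2W/\kappa$. By the Cauchy-Schwarz inequality,

$$\Big(\int Z\Big)^2\le\frac{2W}\kappa\Big(2+\int Z\Big).$$

Therefore

$$\int Z\le\frac{2W}{\kappa}+2\sqrt{\frac W\kappa}\le\frac{4\sqrt W}{\kappa}.\tag{10}$$

For $J=\{p\}$ we have $\rho=|f_{\delta_p}(x_p)|\le\sqrt2\int Z$. So every mistake satisfies $\pi_p\ge\kappa^2\rho^2/32$. The mistakes thus fall into at most $2\log_2(8/(\kappa\rho))$ groups of the form $J=\{p:\tau<\pi_p\le2\tau\}$.

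*The size of a group.* Fix a group $J$ of size $L$, and restrict $M$ to $J\times J$. By (9), the absolute values of the off-diagonal entries in each column sum to at most 2. Hence $\operatorname{tr}M=L$, and the Frobenius norm of $M$ is at most $\sqrt{5L}$.

Put $s_\theta=(y_i\sigma_\theta(x_i))_{i\in J}$ and $\delta(\theta)=(\delta_p(\theta))_{p\in J}$, so that

$$M=\frac1\rho\int s_\theta\,\delta(\theta)^\top d\theta.$$

Let $S>S_k$. Take a subspace from the definition of $S_k$, restrict it to $J$, and multiply its coordinates by the labels. The orthogonal projection $P$ on the resulting subspace has rank at most $k$, and $|(I-P)s_\theta|\le S/\sqrt\tau$ for every $\theta$. Using (10) with $W\le2\tau L$, we obtain

$$L=\operatorname{tr}PM+\operatorname{tr}(I-P)M\le\sqrt{5kL}+\frac{S}{\rho\sqrt\tau}\int Z\le\sqrt{5kL}+\frac{4S\sqrt{2L}}{\kappa\rho}.$$

Thus $L\le10k+64S^2/(\kappa\rho)^2$. Let $S$ decrease to $S_k$ and sum over the groups. ∎

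### Proof of Theorem 2

Round $\rho$ down to a power of two that is at most 1. Scale the network $f$ so that its norm is at most $1/\rho$ and $y_if(x_i)\ge1$ for all $i$. It is then $(1/\rho)$-Lipschitz.

*The upper bound.* By (A), $f$ is within $1/3$ on $\Omega$ of a network $\hat f$ with $k\lesssim\rho^{-2d/(d+3)}$ neurons. The set $\{y\hat f(x)<1/2\}$ contains all the errors of $f$ and no training point. Apply (B) to each class, with a union bound over $k\le\ell$. This gives (3). For $k>\ell$ the bound is trivial.

From now on $\rho\ge\ell^{-3/5}/2$. There are $O(\log\ell)$ such values. For each of them, the events below fail with probability $O(\ell^{-2})$.

*Random labels on the boundary.* The kink hyperplanes of $g$ and the zero hyperplanes of its affine pieces cut $\Omega$ into cells on which the label is constant. Some two cells with a common facet have opposite labels. Hence, in suitable orthonormal coordinates $(z,t)$, there is a cylinder $U\times[-t_0,t_0]\subset\Omega$ on which $y=\operatorname{sign}t$. Here $U$ is a $(d-1)$-dimensional cube and $0<t_0\le1/2$.

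The input distribution dominates a multiple $\asymp\rho$ of the uniform probability on $U\times[-t_0\rho,t_0\rho]$. Write it as a mixture with this component. Except with negligible probability, at least $N\asymp\ell\rho$ examples come from this component, and we keep the first $N$. Their projections $z_i$ are independent and uniform in $U$. Their labels are independent fair signs, independent of the $z_i$. The restriction $G(z)=f(z,0)$ satisfies

$$y_iG(z_i)\ge1/2,\qquad i=1,\dots,N.\tag{11}$$

*The number of neurons and the margin.* By (B) and Sauer's lemma, networks with at most $cN/\log^2\ell$ neurons produce at most $2^{N/2}$ sign patterns on the $z_i$, for a small constant $c$. With probability at least $1-2^{-N/2}$, none of them reproduces the labels. So $f$ has $\gtrapprox\ell\rho$ neurons.

On the other hand, $G$ is a network of norm $\lesssim1/\rho$ in $d-1$ variables. By (A) and (11), some network with $\lesssim\rho^{-2(d-1)/(d+2)}$ neurons reproduces the labels. Thus $\ell\rho\lessapprox\rho^{-2(d-1)/(d+2)}$, which means $\rho\lessapprox\varepsilon$. We now consider only such values of $\rho$.

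*The lower bound.* Divide $U$ into equal cubes of side $h\asymp\ell^{1/3}\rho/\log\ell$. Then

$$Nh^{d-1}\approx(\rho/\varepsilon)^d\lessapprox1.$$

By the Chernoff bound, every cube contains $\lessapprox1$ of the $z_i$.

Let $\Pi$ be the $L_2$ projection on the functions that are affine on each cube. On each cube, $\sup|\Pi u|$ is at most a constant times the mean of $|u|$. Therefore

$$\sum_i|\Pi G(z_i)|\lessapprox h^{1-d}\int_U|G|.\tag{12}$$

Let $R_\theta=(I-\Pi)\sigma_\theta(\cdot,0)$. It satisfies $|R_\theta|\lesssim h$, and it vanishes on the cubes where the neuron is affine. The other cubes meet one hyperplane of $\mathbb R^{d-1}$, so their total measure is $\lesssim h$. The variables $y_iR_\theta(z_i)$ are thus independent and centered, with size $\lesssim h$ and variance $\lesssim h^3$.

The map $\theta\mapsto R_\theta$ is Lipschitz in the supremum norm, uniformly in $h$. Bernstein's inequality on an $\ell^{-2}$-net of the sphere gives

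$$\sup_\theta\Big|\sum_iy_iR_\theta(z_i)\Big|\lesssim\sqrt{Nh^3\log\ell}+h\log\ell+\ell^{-1}=o(N\rho).$$

The last equality uses $N\rho\asymp\ell\rho^2$ and $\rho\ge\ell^{-3/5}/2$.

Integrating against the measure of $f$, whose norm is at most $1/\rho$, we get $|\sum_iy_i(G-\Pi G)(z_i)|\le N/4$. Together with (11) and (12), this yields

$$\int_U|G|\gtrapprox Nh^{d-1}\approx(\rho/\varepsilon)^d.$$

Finally, $f(z,t)$ has the sign of $G(z)$ for $|t|<\rho|G(z)|$, while the label changes at $t=0$. Since $\rho|G|\le\sqrt2$, the misclassified part of the segment above $z$ has length at least $\min(t_0,\rho|G(z)|)\gtrsim\rho|G(z)|$. Integration over $U$ proves (4). ∎

### Proof of Lemma 4

Call $\{x\in\Omega:|g(x)|\le2\rho\}$ the band. For large $\ell$ it is covered by a bounded number of slabs of width $\lesssim\rho$. Its probability is $\lesssim\rho$, and its intersection with any ball of radius $t$ has probability $\lesssim t^{d-1}\min(t,\rho)$.

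Put $h=\ell^{1/3}\rho\le1$, so that $\ell\rho h^{d-1}=(\rho/\varepsilon)^d\le1$. For each training point $x_i$ in the band, let $t_i$ be the smaller of $h$ and its distance to the nearest other training point in the band. Define

$$F(x)=\frac{g(x)}\rho+\sum_{x_i\text{ in the band}}y_i\,\varphi\Big(\frac{x-x_i}{t_i}\Big).$$

The bumps have disjoint supports. For a training point in the band, $y_iF(x_i)=|g(x_i)|/\rho+1\ge1$. For any other training point, $y_iF(x_i)\ge2-1=1$.

Given $x_i$, we have $P(t_i<t)\lesssim\ell t^{d-1}\min(t,\rho)$ for $t\le h$. Since $d\ge4$,

$$E[t_i^{-3}\mid x_i]\lesssim h^{-3}+\ell\int_0^ht^{d-5}\min(t,\rho)\,dt\lesssim h^{-3}\log\ell.$$

By (7), $E\|b\|_2^2\lesssim\ell\rho h^{-3}\log\ell=\rho^{-2}\log\ell$.

Apart from the null set $\{g=0\}$, an error of $F$ lies in the support of a bump and satisfies $|g|\le\rho$. Hence

$$E\,p_{error}(F)\lesssim\ell\rho\cdot\rho h^{d-1}=\rho\,(\rho/\varepsilon)^d.\qquad∎$$

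### Proof of Theorem 4

By (5) and Markov's inequality, $\rho_1\gtrapprox\varepsilon$ with probability tending to 1. Theorem 2 then gives the lower bound on the error and the bound $\gtrapprox\ell\varepsilon=\ell^{2(d-1)/(3d)}$ on the number of neurons. By (3), (5) and Jensen's inequality,

$$E\,p^\ell_{error}\lessapprox\varepsilon^{-2d/(d+3)}/\ell=\ell^{-(d+5)/(3d+9)}.$$

Now consider the half-space problem. Write $x=(t,z)$, where $t$ is the first coordinate.

*Every maximal margin network is nondecreasing in $t$.* Suppose $\mu$ has positive mass on $\{\theta_1<0\}$ or negative mass on $\{\theta_1>0\}$. Replace $\theta_1$ by zero in these neurons. The output does not decrease where $t>0$ and does not increase where $t<0$, so no value $y_if_\mu(x_i)$ decreases. The modified vectors have length less than 1. After they are normalized, or dropped if they are zero, the network has strictly smaller norm. This contradicts the maximality of the margin. Hence every neuron contributes a nondecreasing function of $t$.

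*The error of such a network.* Scale $f$ to have norm $1/\rho_1$. For each power of two $\tau\in[1/\ell,1]$, apply (A) in dimension $d-1$ to $f(\tau,\cdot)$. We obtain a network $G_\tau$ within $1/3$ of it, with $k\lesssim\rho_1^{-2(d-1)/(d+2)}$ neurons. Put $A_\tau=\{z:G_\tau(z)<1/2\}$.

A training point with $0<t_i\le\tau$ has $f(\tau,z_i)\ge f(x_i)\ge1$. So the set $(0,\tau]\times A_\tau$ contains no training point. By (B), with probability $1-O(1/\ell)$, its probability is $\lessapprox k/\ell$ for all $\tau$ and $k$ simultaneously.

An error with $\tau<t\le2\tau$ has $f(\tau,z)\le f(t,z)\le0$, so it lies in $(\tau,2\tau]\times A_\tau$. The translation $t\mapsto t-\tau$ maps the part of this set in $\Omega$ into $\Omega\cap((0,\tau]\times A_\tau)$. By the bounds on the density, these errors also have probability $\lessapprox k/\ell$.

Sum over $\tau$ and treat $t<0$ in the same way. The remaining slab $|t|\le2/\ell$ has probability $\lesssim1/\ell$. We obtain

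$$p_{error}\lessapprox\rho_1^{-2(d-1)/(d+2)}/\ell$$

with probability $1-O(1/\ell)$. Jensen's inequality and (5) give $E\,p^\ell_{error}\lessapprox\varepsilon$. ∎

### Proof of Theorem 5

Take $F$ from the proof of Lemma 4. By Markov's inequality, with probability tending to 1 it has norm $\lessapprox1/\rho$ and the stated error.

Choose a closed ball inside $\Omega$ on which $g$ is affine and positive. Choose a smooth function $\chi$ with values in $[0,1]$, supported in this ball and equal to 1 on a smaller ball $\Omega_0$. For large $\ell$, we have $F=g/\rho\ge1$ on the support of $\chi$.

Put $\eta=\rho^{2/(d+3)}$ and $r=\ell^{-1/d}$. Since $\rho\ge\ell^{-1/2}$, we have $r=o(\eta)$. Define

$$\Psi(x)=\frac{\eta^2}{r^2}\sum_{j=1}^d\sin^2\Big(\frac{\pi x^{(j)}}{\eta}\Big),$$

where $x^{(j)}$ is the $j$-th coordinate. If $\Delta$ is the distance from $x$ to the lattice $\eta\mathbb Z^d$, then

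$$4\Delta^2/r^2\le\Psi(x)\le\pi^2\Delta^2/r^2.$$

Let $\Lambda$ be the set of lattice points whose ball of radius $\eta/2$ lies in $\Omega_0$ and whose ball of radius $r$ contains no training point. The balls of radius $r$ are disjoint, and each is empty with probability bounded away from zero. These events are negatively correlated. By Chebyshev's inequality, $|\Lambda|\asymp\eta^{-d}$ with probability tending to 1. Put

$$F'(x)=F(x)+\chi(x)\Big(1+\Psi(x)-\frac{g(x)}\rho\Big)-2\sum_{z\in\Lambda}\varphi\Big(\frac{x-z}\eta\Big).$$

*Training points.* Outside the support of $\chi$, $F'=F$. In the support of $\chi$ and outside the new bumps,

$$F'=(1-\chi)g/\rho+\chi(1+\Psi)\ge1.$$

A training point in a new bump has $\Delta\ge r$, so $F'\ge3$ there. Hence $y_iF'(x_i)\ge1$ for all $i$.

*Error.* Within distance $r/4$ of a point of $\Lambda$, we have $F'\le1+\pi^2/16-2<0$, while the label is positive. Thus

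$$p_{error}(F')\gtrsim|\Lambda|\,r^d\asymp\rho^{-2d/(d+3)}/\ell.$$

*Norm.* By (C), the term $\chi(1-g/\rho)$ has norm $\lesssim1/\rho$. By (7), the new bumps have total norm $\lesssim\eta^{-(d+3)/2}=1/\rho$.

By Taylor's formula, $\cos(\omega\cdot x+c)$ is on $\Omega$ a network of norm $\lesssim1+|\omega|^2$ (Breiman, 1993). The Fourier transform of $\chi$ decays rapidly, so $\chi\Psi$ has norm

$$\lesssim(\eta^2/r^2)\,\eta^{-2}=\ell^{2/d}\le1/\varepsilon\le1/\rho,$$

where we used $d\ge4$. Therefore $F'$ has norm $\lessapprox1/\rho$ and margin $\gtrapprox\rho$. ∎
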